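# A Waterbed Law for Steering Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-logit steering adapts a frozen language model by adding one vector per position just before the output head. The same vector could instead enter at an earlier layer, where its effect depends on the context and persists to later tokens. We ask whether any such design obtains more reward for the same Kullback–Leibler (KL) divergence. In the weak-steering limit, we characterize all achievable trade-offs, for any model, linear class of rewards, and allocation of parameters to positions. For rewards linear in the generated tokens' output embeddings, pre-logit steering attains the unique trade-off of largest geometric-mean efficiency among schemes with one vector per position. An advantage on some rewards must therefore be repaid on others. Under forgetting and nondegeneracy conditions, a volume form of this optimality holds asymptotically at every KL budget sublinear in the horizon, and it can fail at linear budgets. The worst case behaves differently. On an explicit binary model, pre-logit steering has exponentially small efficiency for some rewards, while another scheme with equally many parameters has efficiency bounded away from zero.

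## 1 Introduction

Test-time alignment seeks to raise a reward while keeping the distribution of responses close to that of a reference model. *Activation steering* does so by adding vectors to hidden states [3]. In *pre-logit steering*, one vector per position is added immediately before the language-model head [2]. Entesari, Zhang, Khashabi, and Fazlyab [1] make these interventions minimally invasive by penalizing them with frozen Fisher matrices. They show that the gradient of this penalty matches that of the sequence-level KL to first order.

Their method selects an intervention within the pre-logit family. Whether the family itself is minimally invasive is a separate question. A pre-logit vector shifts the logits identically after every prefix, and it influences later positions only through the sampled token. A vector injected deeper in the network has neither restriction. Existing theory optimizes an edit to one next-token distribution [4, 5], or evaluates a given intervention family on a given reward [6, 7]. It does not say what the best family could achieve.

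We therefore ask: *is pre-logit steering the least invasive way to spend one vector per position?* We compare it with all schemes in which a parameter introduced at one position cannot affect earlier tokens. This constraint alone yields a conservation law, analogous to Bode's waterbed effect in feedback control [9]. We establish three results.

- **All achievable trade-offs.** One eigenvalue count per position decides whether a local reward–KL trade-off is achievable (Theorem 1). This gives an exact formula for the best worst-case efficiency, which can exceed that of pre-logit steering exponentially (Proposition 2).
- **A waterbed law.** On token-linear rewards, the determinant of a scheme's gain matrix is at most the product of the frozen Fisher determinants. Only the pre-logit gain matrix attains the bound, and we compute the deficit of every regular scheme exactly (Theorem 2).
- **Finite budgets.** A non-asymptotic version bounds the volume of mean profiles reachable with $\kappa$ nats over $T$ tokens, with error of order $\sqrt{\kappa/T}$ per dimension (Theorem 3). The range $\kappa=o(T)$ is sharp (Proposition 1).

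## 2 Problem Setup

We suppress the prompt and consider responses $y=(y_1,\dots,y_T)$ over $V$ tokens. The reference policy is $\pi(\cdot\mid y_{<t})=\operatorname{softmax}(Wh_t+b)$, where $h_t$ is any function of $y_{<t}$. We assume that the rows $w_y$ of $W$ affinely span $\mathbb R^d$. Unmarked expectations are under $\pi$. Define

$$
D_t:=w_{y_t}-\mathbb E[w_{y_t}\mid y_{<t}],\qquad F_t:=\mathbb E[D_tD_t^\top\mid y_{<t}]\succ0,\qquad \bar F_t:=\mathbb E F_t .
$$

The $\bar F_t$ are the frozen Fisher matrices of [1].

**Steering schemes.** Any intervention below the head replaces $h_t$ by $h_t+a_t(y_{<t})$. We call $a=(a_1,\dots,a_T)$ a *feedback law* and write $\pi_a$ for the resulting policy. Feedback laws form a finite-dimensional Hilbert space $\mathcal A$ with

$$
\|a\|^2:=\sum_t\mathbb E[a_t^\top F_ta_t]=\mathbb E[s_a^2],\qquad s_a:=\sum_ta_t^\top D_t .
$$

Let $P_t$ be the orthogonal projection that keeps positions $1,\dots,t$, with $P_0=0$. Pre-logit steering uses the subspace $\mathcal U$ of laws $a_t\equiv u_t$. On this subspace, $\frac12\|u\|^2$ is the frozen Fisher penalty.

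A *scheme* with schedule $(k_1,\dots,k_T)$ is any map $v\mapsto a(v)\in\mathcal A$, with $v_t\in\mathbb R^{k_t}$, such that $a_t(v)$ depends only on $v_{\le t}$. Put $N_t:=k_1+\dots+k_t$ and $N_0:=0$. Adding one vector per position to any layer of a causal transformer of width $d$ is a scheme with $k_t=d$. Arbitrary gating and nonlinear edits are also allowed.

**Rewards and gain matrices.** A reward class is $R_\theta=\theta^\top X(y)$, $\theta\in\mathbb R^n$, for a feature map $X$ with $\Gamma:=\operatorname{Cov}(X)\succ0$. We absorb the regularization weight into $\theta$, so that weak steering means $\theta\to0$ in

$$
J_\theta(a):=\mathbb E_{\pi_a}R_\theta-\mathbb ER_\theta-\operatorname{KL}(\pi_a\|\pi).
$$

A scheme *achieves* a symmetric *gain matrix* $Q$ if some continuous tuning rule $\theta\mapsto v(\theta)$ satisfies

$$
J_\theta\big(a(v(\theta))\big)\ge\tfrac12\theta^\top Q\theta-o(|\theta|^2).
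$$

The ideal tilted distribution, proportional to $\pi e^{R_\theta}$, has objective value $\frac12\theta^\top\Gamma\theta+O(|\theta|^3)$. We call $\theta^\top Q\theta/\theta^\top\Gamma\theta$ the *efficiency* on $R_\theta$. Efficiency $\rho$ corresponds to spending $1/\rho$ times the ideal KL for the same small increase in reward.

## 3 Achievable Trade-offs

Define $G:\mathbb R^n\to\mathcal A$ by

$$
(G\theta)_t:=F_t^{-1}\,\mathbb E[R_\theta D_t\mid y_{<t}],\qquad\text{so that}\qquad\langle G\theta,a\rangle=\mathbb E[R_\theta s_a].
$$

To second order, $J_\theta(a)=\langle G\theta,a\rangle-\frac12\|a\|^2$ (Lemma 1). Suppose a scheme has $a(0)=0$ and a derivative at zero with range $\mathcal S$. It then achieves $Q_{\mathcal S}:=G^*P_{\mathcal S}G$, where $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. We call such a scheme *regular* if the derivative is injective. For pre-logit steering,

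$$
\theta^\top Q_{\mathcal U}\theta=\sum_tg_t^\top\bar F_t^{-1}g_t,\qquad g_t:=\mathbb E[R_\theta D_t].\tag{1}
$$

The gain of unrestricted feedback applied only after position $t$ is

$$
Q_{>t}:=G^*(I-P_t)G .
$$

When $d=V-1$, every centered function of $y$ is a score $s_a$, and $\theta^\top Q_{>t}\theta=\mathbb E\operatorname{Var}(R_\theta\mid y_{\le t})$.

**Theorem 1 (Achievable gain matrices).** *Fix any model, reward class, and schedule. A symmetric matrix $Q$ is achieved by some scheme with that schedule if and only if*

$$
Q-Q_{>t}\ \text{ has at most }N_t\text{ positive eigenvalues},\qquad t=0,\dots,T.\tag{2}
$$

*In that case, some linear scheme with that schedule has $Q_{\mathcal S}\succeq Q$.*

Appendix B.2 contains the proof. Each dimension of rewards on which we want to do better than waiting until after position $t$ requires one parameter by position $t$. The theorem shows that these requirements can be met simultaneously, and that nonlinearity cannot evade them. Taking $Q=\rho\Gamma$ gives the following formula.

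**Corollary 1 (Best worst-case efficiency).** *The largest efficiency that one scheme can guarantee on the whole reward class is*

$$
\min_{0\le t\le T:\ N_t<n}\ \lambda_{N_t+1}\big(\Gamma^{-1}Q_{>t}\big),
$$

*where $\lambda_j$ denotes the $j$th smallest eigenvalue.*

## 4 Optimality of Pre-Logit Steering

We now take $n=dT$ and consider *token-linear* rewards,

$$
R_\theta=\sum_t\theta_t^\top X_t,\qquad X_t=w_{y_t}+\chi_t(y_{<t}),
$$

where the context features $\chi_t$ are fixed but arbitrary. For $\chi=0$ and $d=V-1$, these are all sums of position-specific token scores, up to constants.

### 4.1 The waterbed identity

**Theorem 2 (Waterbed law).** *Consider token-linear rewards and schemes with $d$ parameters per position.*

*(a) For a regular scheme, let $\alpha_1,\dots,\alpha_n$ be the principal angles between $\mathcal S$ and $\mathcal U$. Then*

$$
\det Q_{\mathcal S}=\prod_{t=1}^T\det\bar F_t\ \prod_{i=1}^n\cos^2\alpha_i .\tag{3}
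$$

*(b) If any scheme, regular or not, achieves $Q\succeq0$, then*

$$
\det Q\le\det Q_{\mathcal U}=\prod_t\det\bar F_t,
$$

*with equality only if $Q=Q_{\mathcal U}$.*

We prove this in Appendix B.3. By (3), context dependence and persistence lower the determinant whenever they move the tangent space away from $\mathcal U$.

**Corollary 2 (Cost of an advantage).** *In the setting of Theorem 2(b), suppose $Q\succeq(1+\varepsilon)Q_{\mathcal U}$ on a subspace of codimension $j\ge1$, where $\varepsilon>0$. Then some $\theta\ne0$ satisfies*

$$
\theta^\top Q\theta\le(1+\varepsilon)^{-(dT-j)/j}\,\theta^\top Q_{\mathcal U}\theta .
$$

Indeed, at least $dT-j$ eigenvalues of $Q_{\mathcal U}^{-1}Q$ are at least $1+\varepsilon$, and the product of all its eigenvalues is at most one.

**Remark 1 (Prediction interpretation).** Let $\Omega_t$ be the error covariance of the best affine predictor of $X_t$ from $X_{<t}$. Taking Schur complements gives $\det\Gamma=\prod_t\det\Omega_t$. The largest achievable geometric-mean efficiency is therefore

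$$
\det(\Gamma^{-1}Q_{\mathcal U})^{1/n}=\Big(\prod_t\frac{\det\bar F_t}{\det\Omega_t}\Big)^{1/n}.
$$

The matrix $\bar F_t$ is the error covariance of the best unrestricted predictor. Thus the unavoidable loss from steering equals the model's advantage over linear autoregression at predicting its own output.

### 4.2 Finite KL budgets

To leave the weak-steering limit, we measure the set of *mean profiles* $\mathbb E_qX\in\mathbb R^n$ reachable within a budget $\kappa$. For pre-logit steering this set is

$$
M_{\rm pre}(\kappa):=\{\mathbb E_{\pi_u}X:\ u\in\mathcal U,\ \operatorname{KL}(\pi_u\|\pi)\le\kappa\}.
$$

A *tracking policy* is a Borel family of response distributions $q^m$, $m\in\mathbb R^n$, such that $q^m(\cdot\mid y_{<t})$ depends on $m$ only through $m_{\le t}$. It may edit the logits arbitrarily. Its reachable set is

$$
M(\kappa):=\{m:\ \mathbb E_{q^m}X=m,\ \operatorname{KL}(q^m\|\pi)\le\kappa\}.
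$$

This covers every continuous scheme in which the mean of $X_t$ is injective in $v_t$ for fixed $v_{<t}$, since one can solve for $v_1,v_2,\dots$ in turn. Pre-logit steering is such a scheme.

Let $B:=\max_{y,y'}|w_y-w_{y'}|$, and choose $c>0$ with $F_t\succeq cI$ on all prefixes. We measure the lasting effect of one token on the Fisher matrices by

$$
L:=\max\ \sum_{t>s}\big\|\mathbb E[F_t\mid y_{\le s}]-\mathbb E[F_t\mid y'_{\le s}]\big\|_2 ,
$$

where the maximum is over $s$ and prefixes that differ only in their last token.

**Theorem 3 (Finite-budget waterbed law).** *For $\kappa>0$, define*

$$
\mathcal E(\kappa):=\Big\{z:\tfrac12\sum_tz_t^\top\bar F_t^{-1}z_t\le\kappa\Big\},\qquad\Delta:=\Big(\frac{5B}{\sqrt c}+\frac Lc\Big)\sqrt{\frac\kappa T}.
$$

*For every model, horizon, and tracking policy,*

$$
e^{-\Delta}\,\operatorname{vol}(M(\kappa))^{1/n}\ \le\ \operatorname{vol}(\mathcal E(\kappa))^{1/n}\ \le\ e^{\Delta}\,\operatorname{vol}(M_{\rm pre}(\kappa))^{1/n}.
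$$

The proof is in Appendix B.4. If $B$, $1/c$, and $L$ remain bounded as $T$ grows, pre-logit steering has asymptotically the largest volume per dimension for every $\kappa=o(T)$. The frozen Fisher matrices determine that volume even when $\kappa\to\infty$.

These conditions hold for a fixed head, a context window of $\ell$ tokens, and token probabilities at least $p>0$. The probability bound gives a uniform $c$. Two continuations agree on any given block of $\ell$ tokens with conditional probability at least $p^\ell$ and can then be kept equal, so $L\le B^2\ell p^{-\ell}$.

**Proposition 1 (The sublinear range is sharp).** *There is a three-token model with $d=1$ and bounded $B,1/c,L$ that has the following property. There are arbitrarily small $\delta>0$ for which some tracking policies satisfy*

$$
\liminf_{T\to\infty,\ T\text{ even}}\Big(\frac{\operatorname{vol}M(\delta T)}{\operatorname{vol}M_{\rm pre}(\delta T)}\Big)^{1/T}>1 .
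$$

The construction, given in Appendix B.5, moves probability toward contexts in which the next token is cheaper to steer.

## 5 An Example

Optimality in geometric mean leaves room for large differences on individual rewards. Let $\xi_1,\xi_2,\dots$ be independent signs with mean $r\in(2^{-1/4},1)$, set $\xi_s=1$ for $s\le0$, and generate

$$
y_t=\xi_t\,\xi_{t-1}\,\xi_{t-3}.
$$

The prefix $y_{<t}$ determines $\xi_{<t}$. This is therefore a softmax model with $w_y=y$, $b=0$, and $h_t=\operatorname{artanh}(r)\,\xi_{t-1}\xi_{t-3}$. Its head has full rank, and $F_t=1-r^2$ on every prefix.

**Proposition 2 (Three uses of one parameter per position).** *For $T\ge7$ and rewards $R_\theta=\sum_t\theta_ty_t$, the following hold.*

*(a) Pre-logit steering has efficiency $O(|z|^{2T})$ on some reward, where $z\in(-1,0)$ solves $1+r^4(z+z^3)=0$.*

*(b) Some scheme with $k_t=1$ has efficiency at least $(1-r^2)/9$ on every reward.*

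*(c) Some scheme with $k_t=1$ has efficiency one on every reward with $\theta_1=\theta_2=\theta_3=0$.*

We prove this in Appendix B.6. By Theorem 2, the schemes in (b) and (c) cannot surpass pre-logit steering in geometric mean.

## 6 Conclusion

We characterized the local reward–KL trade-offs available to causal steering schemes. On token-linear rewards, pre-logit steering is the least invasive use of one vector per position in geometric mean. It can be exponentially far from optimal in the worst case. Under forgetting and nondegeneracy conditions, its volume optimality extends to all sublinear KL budgets.

**Limitations.** Theorem 2 concerns an entire class of rewards at equal parameter schedules. An earlier layer may still be better for a particular reward. Proposition 2(c) also shows that giving up three dimensions can remove all loss on the rest. The schemes constructed in Theorem 1 need not be efficiently computable or correspond to a layer of a given network. The constants in Theorem 3 may be very large for trained models. We do not account for the rollouts needed to tune a scheme, and we report no experiments.

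## A Related Work

**Geometry of steering.** The pre-logit objective and its frozen Fisher penalty come from [1]. Park et al. [4] prove an optimality property for edits of a single softmax distribution, and Wang et al. [5] pull the next-token Fisher metric back to intermediate layers. Gadgil et al. [8] show that the best layer can depend on the input.

**Sequence-level guarantees.** The closest work is that of Li, D'Antoni, and Yu [6]. They identify the local ceiling of a given site for a given reward, and their squared site factor corresponds to our efficiency for $Q_{\mathcal S}$. Theorems 1 and 2 determine which ceilings can hold simultaneously across rewards, over all schemes. Cohen et al. [7] bound the loss of a constant logit bias when the ideal correction is nearly independent of the prefix. We make no such assumption.

**Control and approximation theory.** The waterbed viewpoint originates with Bode [9]; see [10] for a nonlinear extension. Comparing causal controllers with a noncausal optimum through an operator distance problem is the method of regret-optimal control [14]. Our sufficiency proof uses Arveson's formula [11, 12], and its nested low-rank approximation is closely related to van der Veen's updatable approximants [13]. The antipodal argument for necessity is borrowed from nonlinear widths [15]. Triangular changes of variables in volume estimates go back to Knothe [16].

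## B Theoretical Results

### B.1 Preliminary lemmas

**Lemma 1 (Local objective).** *Fix the model and reward class, and let $\theta\to0$. If $\|a\|=O(|\theta|)$, then*

$$
J_\theta(a)=\langle G\theta,a\rangle-\tfrac12\|a\|^2+O(|\theta|^3).
$$

*Moreover, $J_\theta(a)\ge-O(|\theta|^2)$ implies $\|a\|=O(|\theta|)$.*

*Proof.* The smooth family $\pi_a$ has score $s_a$ at zero. Hence $\mathbb E_{\pi_a}X-\mathbb EX=\mathbb E[Xs_a]+O(\|a\|^2)$ and $\operatorname{KL}(\pi_a\|\pi)=\frac12\|a\|^2+O(\|a\|^3)$. This proves the expansion.

For the second claim, let $\delta=\|\pi_a-\pi\|_1$. Pinsker's inequality gives $J_\theta(a)\le C|\theta|\delta-\delta^2/2$, so $\delta=O(|\theta|)$. Since $\pi$ has full support on a finite set, all conditional log-odds change by $O(\delta)$. These changes are $(w_y-w_{y'})^\top a_t(y_{<t})$, and the vectors $w_y-w_{y'}$ span $\mathbb R^d$. ∎

We use the following block-matrix form of Arveson's distance formula.

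**Lemma 2 (Contractive completion [11, 12]).** *Let $G:\mathcal H\to\mathcal H'$ be a linear map between finite-dimensional Hilbert spaces. Let $K_1\supseteq\dots\supseteq K_T$ be subspaces of $\mathcal H$, and let $P_1\preceq\dots\preceq P_T$ be orthogonal projections on $\mathcal H'$. If $\|P_tG|_{K_t}\|\le1$ for all $t$, then some linear map $S$ satisfies $\|G-S\|\le1$ and $P_tS|_{K_t}=0$ for all $t$.*

We also use three standard inequalities [17]:

- **Entropy inequality.** For every function $Y$, $\mathbb E_qY\le\operatorname{KL}(q\|\pi)+\log\mathbb Ee^Y$.
- **Bernstein's bound.** If $Y$ is centered and $|Y|\le\gamma<3$, then $\log\mathbb Ee^Y\le\operatorname{Var}(Y)/(2(1-\gamma/3))$.
- **Azuma–Hoeffding bound.** If $Y$ is a sum of $T$ martingale differences, each with conditional range at most $\gamma$, then $\log\mathbb Ee^{\tau Y}\le\tau^2T\gamma^2/8$.

### B.2 Proof of Theorem 1

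**Step 1: Necessity.** Suppose $Q$ is achieved and $Q-Q_{>t}$ is positive definite on a subspace of dimension $N_t+1$. On the sphere of small radius $\varepsilon$ in that subspace, $\theta\mapsto v_{\le t}(\theta)$ is a continuous map into $\mathbb R^{N_t}$. The Borsuk–Ulam theorem gives a point with $v_{\le t}(\theta)=v_{\le t}(-\theta)$. This is trivial when $N_t=0$.

The laws $a^\pm=a(v(\pm\theta))$ therefore decompose as $p+e^\pm$, with a common part $p=P_ta^\pm$ and with $P_te^\pm=0$. Lemma 1 applies to both, and the terms linear in $p$ cancel:

$$
\begin{aligned}
J_\theta(a^+)+J_{-\theta}(a^-)&=-\|p\|^2+\sum_\pm\Big(\pm\langle(I-P_t)G\theta,e^\pm\rangle-\tfrac12\|e^\pm\|^2\Big)+O(\varepsilon^3)\\
&\le\theta^\top Q_{>t}\theta+O(\varepsilon^3).
\end{aligned}
$$

The left side is at least $\theta^\top Q\theta-o(\varepsilon^2)$. This is a contradiction for small $\varepsilon$.

**Step 2: Nested subspaces.** Now assume (2), and fix $\varepsilon>0$. The case $t=0$ gives $H:=G^*G-Q+\varepsilon I\succ0$. The matrices

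$$
H_t:=H-G^*P_tG=Q_{>t}-Q+\varepsilon I
$$

decrease with $t$. Each is positive definite on a subspace $E_t$ of codimension at most $N_t$.

We construct $K_1\supseteq\dots\supseteq K_T$ such that $\operatorname{codim}K_t\le N_t$ and $H_t\succeq0$ on $K_t$. Work backward from $K_{T+1}=\{0\}$. At stage $t$, start with $K=K_{t+1}$, on which $H_t\succeq0$.

If $\operatorname{codim}K>N_t$, then $\dim E_t>\dim K$, so some nonzero $x\in E_t$ is $H_t$-orthogonal to $K$. Since $x^\top H_tx>0$, we have $x\notin K$, and $H_t\succeq0$ on $K+\mathbb Rx$. Repeating this enlargement produces $K_t$.

**Step 3: A simultaneous approximation.** Give $\mathbb R^n$ the norm $(\theta^\top H\theta)^{1/2}$. Step 2 says that $\|P_tG|_{K_t}\|\le1$. Lemma 2 yields $S_\varepsilon$ with $\operatorname{rank}(P_tS_\varepsilon)\le N_t$ and $\|(G-S_\varepsilon)\theta\|^2\le\theta^\top H\theta$.

These maps stay bounded as $\varepsilon\to0$, and upper bounds on rank are preserved under limits. A subsequential limit $S$ therefore satisfies

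$$
\operatorname{rank}(P_tS)\le N_t,\qquad\|(G-S)\theta\|^2\le\|G\theta\|^2-\theta^\top Q\theta .
$$

**Step 4: Realization as a scheme.** The row spaces of $P_tS$ increase with $t$. Choose a basis $\ell_1,\ell_2,\dots$ of the row space of $S$ adapted to this chain, and write $S\theta=\sum_j\ell_j(\theta)a^{(j)}$. Linear independence of the $\ell_j$ gives $P_ta^{(j)}=0$ whenever $j>\operatorname{rank}(P_tS)$, and hence whenever $j>N_t$.

Pad the list with zeros to length $N_T$, and number the scalar coordinates $v^{(j)}$ of $v$ in order of position. Then $a(v)=\sum_jv^{(j)}a^{(j)}$ is a linear scheme with the required schedule. Its range $\mathcal S$ contains $S\theta$, so

$$
\theta^\top Q_{\mathcal S}\theta\ge\|G\theta\|^2-\|(G-S)\theta\|^2\ge\theta^\top Q\theta .\qquad∎
$$

### B.3 Proof of Theorem 2

**Step 1: Two triangular matrices.** Let $A:\mathbb R^n\to\mathcal A$ be the derivative of a regular scheme. Let $U:\mathbb R^n\to\mathcal A$ be the inclusion of pre-logit laws, so that $U^*U=\operatorname{diag}(\bar F_1,\dots,\bar F_T)$.

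Write $\sigma_s\in\mathbb R^d$ for the score of the parameter $v_s$ at zero. By causality, it is a sum of martingale differences at positions $s,\dots,T$. Hence $\mathbb E[\sigma_s\mid y_{<s}]=0$. The $(t,s)$ blocks of $G^*A$ and $U^*A$ are, respectively,

$$
\mathbb E[X_t\sigma_s^\top]\qquad\text{and}\qquad\mathbb E[D_t\sigma_s^\top].
$$

Both vanish for $t<s$. They agree for $t=s$, because $X_t-D_t$ is a function of $y_{<t}$. Thus $\det(G^*A)=\det(U^*A)$.

**Step 2: The identity.** Since $P_{\mathcal S}=A(A^*A)^{-1}A^*$,

$$
\det Q_{\mathcal S}=\frac{\det(G^*A)^2}{\det(A^*A)}=\frac{\det(U^*A)^2}{\det(A^*A)}=\det(U^*P_{\mathcal S}U).
$$

The eigenvalues of $(U^*U)^{-1}U^*P_{\mathcal S}U$ are the $\cos^2\alpha_i$. This proves (3), and taking $A=U$ evaluates $\det Q_{\mathcal U}$.

**Step 3: Arbitrary schemes.** If $Q\succeq0$ is achieved, Theorem 1 gives a linear scheme with the same schedule and $Q\preceq Q_{\mathcal S}$. If that scheme is not injective, then $\det Q=\det Q_{\mathcal S}=0$. Otherwise, (3) gives $\det Q\le\det Q_{\mathcal S}\le\det Q_{\mathcal U}$.

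Equality throughout forces $\mathcal S=\mathcal U$. We then have $0\preceq Q\preceq Q_{\mathcal U}$ with equal positive determinants, so $Q=Q_{\mathcal U}$. ∎

### B.4 Proof of Theorem 3

Put $\beta:=B/\sqrt c$. For a response distribution $q$, define

$$
F_t^q:=\mathbb E_qF_t\succeq cI,\qquad\kappa_t:=\mathbb E_q\operatorname{KL}\big(q(\cdot\mid y_{<t})\,\|\,\pi(\cdot\mid y_{<t})\big).
$$

The chain rule gives $\sum_t\kappa_t=\operatorname{KL}(q\|\pi)$. Let $\mathcal B\subset\mathbb R^n$ be the ball of radius $\sqrt{2\kappa}$ about zero. Then $\operatorname{vol}\mathcal E(\kappa)=\operatorname{vol}(\mathcal B)\prod_t(\det\bar F_t)^{1/2}$, and $\sum_t|x_t|\le\sqrt{2\kappa T}$ for $x\in\mathcal B$.

**Step 1: Drift of the Fisher determinants.** Suppose $\operatorname{KL}(q\|\pi)\le\kappa$. By concavity of $\log\det$,

$$
\sum_t\operatorname{tr}\big[(F_t^q)^{-1}(F_t^q-\bar F_t)\big]\le\sum_t\log\frac{\det F_t^q}{\det\bar F_t}\le\sum_t\operatorname{tr}\big[\bar F_t^{-1}(F_t^q-\bar F_t)\big].
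$$

Each outer expression has the form $\mathbb E_q\Psi-\mathbb E\Psi$, where $\Psi=\sum_t\operatorname{tr}(Z_tF_t)$ for deterministic matrices with $\|Z_t\|_2\le1/c$. The Doob martingale differences of $\Psi$ have conditional range at most $dL/c$. Apply the entropy and Azuma–Hoeffding inequalities to $\pm\tau(\Psi-\mathbb E\Psi)$ and optimize over $\tau>0$. This gives

$$
\Big|\sum_t\log\frac{\det F_t^q}{\det\bar F_t}\Big|\le\frac{dL}c\sqrt{\frac{\kappa T}2}\le\frac{nL}c\sqrt{\frac\kappa T}.\tag{4}
$$

**Step 2: The cost of moving one mean.** For any $q$, with $s=\sqrt{2\kappa_t}$, we claim that

$$
\big|(F_t^q)^{-1/2}\,\mathbb E_qD_t\big|\le s\,(1+\beta s/6).\tag{5}
$$

The case $s=0$ is immediate. Otherwise, take a unit vector $e$ and set $Y=\tau e^\top(F_t^q)^{-1/2}D_t$, where $0<\tau<3/\beta$. Then $|Y|\le\beta\tau$. Apply the entropy and Bernstein inequalities at each prefix, and average under $q$:

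$$
\tau e^\top(F_t^q)^{-1/2}\,\mathbb E_qD_t\le\frac{s^2}2+\frac{\tau^2}{2(1-\beta\tau/3)}.
$$

Choosing $\tau=s/(1+\beta s/3)$ and maximizing over $e$ proves (5).

**Step 3: Upper bound for tracking policies.** For $m\in\mathbb R^n$ and $q=q^m$, define coordinates $x_t$ by

$$
m_t=\mathbb E_q[X_t-D_t]+(F_t^q)^{1/2}\,(1+\beta|x_t|/6)\,x_t .
$$

Both $\mathbb E_q[X_t-D_t]$ and $F_t^q$ depend only on $m_{<t}$. For fixed $m_{<t}$, the map $x_t\mapsto m_t$ is therefore a $C^1$ diffeomorphism of $\mathbb R^d$. Its Jacobian determinant is

$$
j_t=(\det F_t^q)^{1/2}(1+\beta|x_t|/6)^{d-1}(1+\beta|x_t|/3)\le(\det F_t^q)^{1/2}e^{d\beta|x_t|/3}.
$$

Substituting one block at a time, from $t=T$ to $t=1$, and using Tonelli's theorem gives

$$
\operatorname{vol}M(\kappa)=\int\mathbf 1\{m(x)\in M(\kappa)\}\prod_tj_t\,dx .
$$

If $m\in M(\kappa)$, then $m_t=\mathbb E_qX_t$, and (5) gives $|x_t|^2\le2\kappa_t$. Hence $x\in\mathcal B$. At these points, (4) yields $\prod_tj_t\le e^{n\Delta}\prod_t(\det\bar F_t)^{1/2}$. Therefore $\operatorname{vol}M(\kappa)\le e^{n\Delta}\operatorname{vol}\mathcal E(\kappa)$.

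**Step 4: Lower bound for pre-logit steering.** For $x\in\mathcal B$, define recursively

$$
u_t=(F_t^{\pi_u})^{-1/2}\,x_t/\gamma_t,\qquad\gamma_t:=1+\beta|x_t| .
$$

This is well defined because $F_t^{\pi_u}$ depends only on $u_{<t}$. We have $B|u_t|\le1-1/\gamma_t\le\log\gamma_t$. For $\tau\in[0,1]$, steering by $\tau u_t$ thus multiplies each token probability by a factor in $[\gamma_t^{-1},\gamma_t]$.

Let $F_t(\tau u_t)$ be the conditional covariance of $w_{y_t}$ under this steered distribution. Since variance is the minimum mean squared deviation from a constant,

$$
\gamma_t^{-1}F_t\preceq F_t(\tau u_t)\preceq\gamma_tF_t .
$$

Differentiating the token-level KL along the segment from $0$ to $u_t$, as in [1], gives

$$
\kappa_t=\mathbb E_{\pi_u}\int_0^1\tau\,u_t^\top F_t(\tau u_t)u_t\,d\tau\le\tfrac12|x_t|^2 .
$$

Hence $m(x):=\mathbb E_{\pi_u}X$ belongs to $M_{\rm pre}(\kappa)$.

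For fixed $u_{<t}$, the map $u_t\mapsto m_t$ has positive definite derivative $\mathbb E_{\pi_u}F_t(u_t)$ and is injective. The map $x_t\mapsto x_t/\gamma_t$ is also injective, with Jacobian determinant $\gamma_t^{-d-1}$. Thus $x\mapsto m(x)$ is injective, $C^1$, and block triangular. Its Jacobian determinant is at least

$$
\prod_t(\det F_t^{\pi_u})^{1/2}\gamma_t^{-2d-1}\ \ge\ e^{-3d\beta\sqrt{2\kappa T}}\prod_t(\det F_t^{\pi_u})^{1/2}\ \ge\ e^{-n\Delta}\prod_t(\det\bar F_t)^{1/2}.
$$

The last inequality uses (4) and $3\sqrt2<5$. Integrating over $\mathcal B$ gives $\operatorname{vol}M_{\rm pre}(\kappa)\ge e^{-n\Delta}\operatorname{vol}\mathcal E(\kappa)$. ∎

### B.5 Proof of Proposition 1

Take tokens $\{-1,0,1\}$ with $w_y=y$, $b=0$, and $\chi=0$. Let $h_t=0$ for odd $t$ and $h_t=y_{t-1}$ for even $t$. The response consists of independent pairs, and $B,1/c,L$ are bounded.

**Step 1: One pair.** Put $\Lambda(u)=\log(1+2\cosh u)$. If the first token has law $\mu$, moving the second token's mean to $m_2\in(-1,1)$ by pre-logit steering costs

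$$
\max_u\Big\{um_2-\sum_y\mu(y)\,[\Lambda(y+u)-\Lambda(y)]\Big\}.
$$

Pre-logit steering takes $\mu$ to be the exponential tilt of the uniform law with mean $m_1$. When $|m_1|\le1/2$, our competitor adds $\eta(-1,2,-1)$ to this law, for small $\eta>0$. This preserves its mean. The competitor then steers the second token as above.

Let $C_\eta(m)$ be the total cost for $m\in(-1,1)^2$, so that $C_0$ is the pre-logit cost. The first token's KL has zero derivative at $\eta=0$, because $\log\mu(y)$ is affine in $y$. For $|m_1|\le1/2$, differentiation at the unique maximizer $u$ therefore gives

$$
\partial_\eta C_\eta(m)\big|_{\eta=0}=f(u)-f(0),\qquad f(u):=\Lambda(u+1)-2\Lambda(u)+\Lambda(u-1).
$$

With $k=\cosh1$, direct calculation shows that

$$
e^{f(u)}=1+\frac{4(k-1)(\cosh u+k+1)}{(1+2\cosh u)^2}.
$$

This decreases strictly in $|u|$. For each such $m_1$, the derivative is thus negative for all but one value of $m_2$.

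Since $f$ is bounded, the costs are uniformly Lipschitz in small $\eta$. Fix $\lambda>0$. Differentiation under the integral shows that $I_\eta:=\int e^{-\lambda C_\eta}dm$ exceeds $I_0$ for small $\eta>0$.

**Step 2: Many pairs.** Let $\bar C$ be the mean of $C_\eta$ under the density $e^{-\lambda C_\eta}/I_\eta$. Apply the competitor independently to $N=T/2$ pairs, with budget $\kappa=N(\bar C+\varepsilon)$. Markov's inequality and the law of large numbers give, respectively,

$$
\operatorname{vol}M_{\rm pre}(\kappa)\le I_0^Ne^{\lambda N(\bar C+\varepsilon)},\qquad\operatorname{vol}M(\kappa)\ge(1-o(1))\,I_\eta^Ne^{\lambda N(\bar C-\varepsilon)}.
$$

The volume ratio grows exponentially whenever $0<2\lambda\varepsilon<\log(I_\eta/I_0)$.

Finally, $C_0$ is bounded and continuous, with minimum zero. Choosing $\lambda$ large, then $\eta$ small, and then $\varepsilon$ small makes $\delta=(\bar C+\varepsilon)/2$ arbitrarily small. ∎

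### B.6 Proof of Proposition 2

**Step 1: Variance bounds.** For $s\ge2$, the variables $\phi_s=(\xi_s-r)(\xi_{s-1}-r)\xi_{s-3}$ are martingale differences with $\mathbb E\phi_s^2=(1-r^2)^2$. Only $y_s$ contains both $\xi_s$ and $\xi_{s-1}$, so $\mathbb E[R_\theta\phi_s]=(1-r^2)^2\theta_s$. Bessel's inequality gives, for $t\ge1$,

$$
\theta^\top Q_{>t}\theta=\mathbb E\operatorname{Var}(R_\theta\mid y_{\le t})\ge(1-r^2)^2\sum_{s>t}\theta_s^2 .\tag{6}
$$

Set $\theta_s=0$ for $s>T$. The Efron–Stein inequality gives

$$
\theta^\top\Gamma\theta\le(1-r^2)\sum_s\big(|\theta_s|+|\theta_{s+1}|+|\theta_{s+3}|\big)^2\le9(1-r^2)|\theta|^2.\tag{7}
$$

**Step 2: Part (a).** Here $D_t=(\xi_t-r)\xi_{t-1}\xi_{t-3}$, and $\xi_t$ occurs only in $y_t,y_{t+1},y_{t+3}$. For $t\ge4$, it follows that

$$
g_t=(1-r^2)\big(\theta_t+r^4\theta_{t+1}+r^4\theta_{t+3}\big).
$$

The root $z\in(-1,0)$ exists because $1-2r^4<0$. Set $\theta_t=z^{t-4}$ for $4\le t\le T$. Each $g_t$ depends only on $\theta_{\ge t}$, with coefficient $1-r^2$ on $\theta_t$. We can therefore choose $\theta_3,\theta_2,\theta_1$ successively so that $g_3=g_2=g_1=0$.

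Only the last three $g_t$ can now be nonzero, and each is $O(|z|^T)$. By (1), $\theta^\top Q_{\mathcal U}\theta=O(|z|^{2T})$. By (6) and $\theta_4=1$, we have $\theta^\top\Gamma\theta\ge(1-r^2)^2$.

**Step 3: Part (b).** Let $\rho=(1-r^2)/9$. For $t\ge1$, (6) and (7) show that $\rho\Gamma-Q_{>t}\preceq0$ on the subspace $\theta_{\le t}=0$, which has codimension $t$. For $t=0$, we have $Q_{>0}=\Gamma\succeq\rho\Gamma$. Theorem 1 therefore applies with $Q=\rho\Gamma$.

**Step 4: Part (c).** Restrict the reward class to $\theta_1=\theta_2=\theta_3=0$. The quadratic form of $\Gamma-Q_{>t}$ is $\operatorname{Var}(\mathbb E[R_\theta\mid y_{\le t}])$. It vanishes when $\theta_4=\dots=\theta_{t+3}=0$, because $y_s$ is independent of $y_{\le t}$ for $s\ge t+4$. These are at most $t$ linear constraints, so Theorem 1 applies with $Q=\Gamma$ on this class. ∎
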